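# Lower Bounds on the Selection of Newton Iterates for Subanalytic Variational Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cabuzel and Piétrus proved that Newton's method for $0\in f(x)+F(x)$ admits a sequence converging with order $1+\gamma$. They assume that $f$ is locally Lipschitz and subanalytic, that the linearized inclusions are metrically regular with constant $L$, and that $2LK_1<1$, where $K_1$ bounds the Clarke Jacobians of $f$. Their iterates are chosen with the help of the solution. We study rules, possibly randomized, that take exact Newton steps knowing $F$ and the values and Jacobians of $f$ at past iterates.

For every $\eta>0$ we construct two random families of subanalytic inclusions in $\mathbb R^3$ that admit quadratically convergent Newton sequences. In the first, $2LK_1<\eta$, and from almost every starting point every rule almost surely has order at most $1+\eta$. In the second, $2LK_1<1+\eta$, and from almost every starting point outside a set of density zero at the reference solution, every rule almost surely fails to converge even Q-linearly. The constant $1$ is sharp: for Euclidean norms and $2LK_1<1$, the shortest Newton step gives local Q-superlinear convergence.

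## 1 Introduction

This paper is concerned with the variational inclusion

$$0\in f(x)+F(x),\tag{1}$$

where $f:\mathbb R^n\to\mathbb R^n$ is locally Lipschitz and $F:\mathbb R^n\rightrightarrows\mathbb R^n$ has closed graph. Its solution set is denoted by $S$. A *Newton sequence* is a sequence such that

$$0\in f(x_k)+A_k(x_{k+1}-x_k)+F(x_{k+1}),\qquad A_k\in\partial^\circ f(x_k),\tag{2}$$

where $\partial^\circ f$ is the Clarke Jacobian.

For smooth $f$, Dontchev [9] showed that metric regularity at a solution $x^*$ yields a Newton sequence converging quadratically to $x^*$. Cabuzel and Piétrus [4, 5] obtained the order $1+\gamma$ for subanalytic $f$, using an estimate of Bolte, Daniilidis and Lewis [2] and a smallness condition $2LK_1<1$. Broader existence results were given by Adly, Cibulka and Ngai [1] and by Klatte and Kummer [12]. The smallness condition is in fact not needed for existence (see Remark 2).

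Under metric regularity, (2) may have many solutions $x_{k+1}$, and the proof in [5] takes one close to the unknown point $x^*$. This is harmless in two known cases. For smooth problems one can take a short step instead, as in the work of Robinson [13] and Fischer [11]. For semismooth problems with strongly subregular linearizations, any choice near $x^*$ will do [7], but the solution is then isolated. Strong subregularity is also used in the recent analysis [14] of a related method.

For nonsmooth problems with nonisolated solutions, it is classical that shortest steps can zigzag. Charisopoulos and Davis [6] overcome this for sharp semismooth problems by storing several linearizations. One might therefore expect that memory or randomization always recovers the rate of the existence theorem. We show that they do not. As far as we know, these are the first lower bounds that separate the existence theorem from all first-order ways of selecting the iterates in (2).

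In our examples the solutions form a closed curve. It lies in a thin tube, which is pinched at the solutions that can be approached quickly. Outside the tube, $f$ is a polynomial that says nothing about the position of the pinches. A Newton step of length $s$ along the curve lands at a distance of order $s^2$ from it. A sequence that converges quickly to a pinch therefore stays outside the tube, where it cannot learn where the pinch is.

Section 2 collects the tools. Section 3 shows that the shortest step converges Q-superlinearly when $2LK_1<1$, with an order determined by the solution it reaches. Section 4 contains the main results. Theorem 2 shows that no rule can guarantee the order available at $x^*$. Theorem 3 shows that, if the constant $1$ is increased, no rule can guarantee Q-linear convergence. Theorem 4 gives arbitrarily slow convergence for piecewise $C^\infty$ functions. All three concern exact, undamped steps.

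## 2 Preliminary Results

Vector norms are Euclidean and matrix norms are the induced ones. The closed ball with center $x$ and radius $r$ is $B_r(x)$, and $t_+=\max\{t,0\}$.

### 2.1 Subanalytic Functions

**Proposition 1** ([2]; see [5, Proposition 3]). *Let $f$ be locally Lipschitz and subanalytic. For every $z$ there are $\gamma>0$ and $C>0$ such that*

$$\|f(x)-f(z)-A(x-z)\|\le C\|x-z\|^{1+\gamma}\tag{3}$$

*for all $x$ near $z$ and all $A\in\partial^\circ f(x)$.*

When (3) holds, we say that $f$ has *exponent $\gamma$ at $z$*.

*Remark 1.* A continuous selection $f$ of finitely many $C^2$ maps $f_i$ has exponent $1$ everywhere. Indeed, $\partial^\circ f(x)$ lies in the convex hull of the $\nabla f_i(x)$ with $f_i(x)=f(x)$ [15]. For $x$ near $z$ these indices satisfy $f_i(z)=f(z)$, so Taylor's formula gives (3).

**Lemma 1.** *Suppose that (3) holds on a ball centered at $z$. For $x$ in this ball, $A\in\partial^\circ f(x)$ and $x'$ in the segment $[z,x]$,*

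$$\|f(x')-f(x)-A(x'-x)\|\le C(1+1/\gamma)\|x-z\|^{1+\gamma}.$$

*Proof.* Put $d=x-z$ and $w(t)=f(z+td)-f(z)$. For almost every $t\in(0,1)$ we have $w'(t)\in\partial^\circ f(z+td)d$ [8, Section 2.6]. Hence (3) gives $\|(w(t)/t)'\|\le Ct^{\gamma-1}\|d\|^{1+\gamma}$, and integration yields $\|w(t)-tw(1)\|\le (C/\gamma)\|d\|^{1+\gamma}$.

For $x'=z+td$, the vector to be estimated is $w(t)-tw(1)-(1-t)(w(1)-Ad)$. One more use of (3) finishes the proof. ∎

### 2.2 Metrically Regular Maps

A map $Q$ with $0\in Q(x^*)$ is *metrically regular around $(x^*,0)$ with constant $L$* if $\operatorname{dist}(x,Q^{-1}(\zeta))\le L\operatorname{dist}(\zeta,Q(x))$ for $(x,\zeta)$ near $(x^*,0)$. This is equivalent to the pseudo-Lipschitz property of $Q^{-1}$ used in [5]. We need the following form of the Lyusternik–Graves theorem.

**Proposition 2** ([10, Theorem 5G.3]). *Let $Q$ have closed graph and be metrically regular around $(x^*,0)$ with constant $L<L'$. There is $\mu>0$ such that*

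$$\operatorname{dist}(x',(\ell+Q)^{-1}(0))\le L'\|\zeta\|$$

*whenever $\ell$ is affine, $\zeta\in\ell(x')+Q(x')$, and $\|\ell(x^*)\|$, $\|\nabla\ell\|$, $\|x'-x^*\|$ and $\|\zeta\|$ are at most $\mu$.*

### 2.3 A Random Analytic Function

Let $\xi_{ij}$, $i,j\ge0$, be independent standard Gaussian variables, and set

$$\varphi(u,v)=\sum_{i,j\ge 0}\xi_{ij}u^iv^j.$$

Almost surely $\varphi$ is analytic on $(-1,1)^2$, which contains the disc $D=B_{3/4}(0)$. We write $\hat\varphi(p)=(\varphi(p),\nabla\varphi(p))$.

Let $\omega$ be a random element independent of $\varphi$. Random points $q_1,\dots,q_l,q$ of $D$ are called *adaptive* if each is a Borel function of $\omega$ and of the values of $\hat\varphi$ at the preceding points. The next lemma combines two classical devices: Gaussian conditioning on adaptive information [16, Chapter 6], and test polynomials that vanish at the nodes [3].

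**Lemma 2.** *Let $q_1,\dots,q_l,q$ be adaptive.*

(a) *For every $t>0$,*
$$\mathbb P\Big(|\varphi(q)|<t\prod_{i=1}^l\frac{\|q-q_i\|^2}{7}\Big)\le t.$$

(b) *If $Z\subset D\times\mathbb R$ is a Borel set whose section over each point of $D$ is finite, then $(q,\varphi(q))\notin Z$ almost surely.*

*Proof.* Each observed number has the form $\sum c_{ij}\xi_{ij}$ with $c\in\ell^2$. Condition on $\omega$ and then on the observations, one at a time. The conditional law of $\varphi(q)$ is the Gaussian law that one would obtain with the same points fixed in advance.

Write $q=(u,v)$. The conditional standard deviation is the $\ell^2$ distance from $(u^iv^j)_{i,j}$ to the span of the observed vectors $c$. The coefficient vector of

$$P(p)=\prod_{i=1}^l\|p-q_i\|^2$$

is orthogonal to this span, because $P$ and $\nabla P$ vanish at each $q_i$. Each factor of $P$ has coefficients of $\ell^1$ norm at most $2(7/4)^2<7$. The coefficient vector of $P$ thus has $\ell^2$ norm at most $7^l$, and the standard deviation is at least $7^{-l}P(q)$. Since the standard Gaussian density is less than $1/2$, (a) follows.

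When $q\notin\{q_1,\dots,q_l\}$, the conditional law has no atoms. The same is true of $\varphi(q_i)$, given the earlier observations, when $q_i$ differs from its predecessors. Every point has a first occurrence in the list, which proves (b). ∎

## 3 The Shortest-Step Method

### 3.1 Description of the Method and Assumptions

Let $x^*\in S$ and let $\Omega$ be an open ball centered at $x^*$. We use the assumptions of [5, Section 3], with the smallness condition listed separately.

- $(\mathcal H1)$ $f$ is locally Lipschitz and subanalytic, and $\|A\|\le K_1$ for all $x\in\Omega$ and $A\in\partial^\circ f(x)$.
- $(\mathcal H2)$ $F$ has closed graph, and for each $A\in\partial^\circ f(x^*)$ the map $Q_A=f(x^*)+A(\cdot-x^*)+F$ is metrically regular around $(x^*,0)$ with constant $L$.
- $(\mathcal H3)$ $2LK_1<1$.

Put $\ell_k(x)=f(x_k)+A_k(x-x_k)$ and $S_k=(\ell_k+F)^{-1}(0)$. The set $S_k$ is closed, and (2) says that $x_{k+1}\in S_k$. The *shortest-step method* takes for $x_{k+1}$ any point of $S_k$ nearest to $x_k$.

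**Lemma 3.** *Assume $(\mathcal H1)$ and $(\mathcal H2)$, and let $L'>L$. There is $b>0$ with $B_b(x^*)\subset\Omega$ such that*

$$\operatorname{dist}(x',S_k)\le L'\|\zeta\|$$

*whenever $x_k,x'\in B_b(x^*)$, $\zeta\in\ell_k(x')+F(x')$ and $\|\zeta\|\le b$.*

*Proof.* Proposition 2 gives a number $\mu(A)$ for each $Q_A$. Finitely many open balls with centers $A$ and radii $\mu(A)$ cover the compact set $\partial^\circ f(x^*)$. By upper semicontinuity, they also cover $\partial^\circ f(x_k)$ when $b$ is small.

For a suitable center $A$, the map $\ell_k+F$ is therefore the sum of $Q_A$ and an affine map with slope of norm less than $\mu(A)$. The value of this affine map at $x^*$ has norm at most $2K_1b$. For small $b$, Proposition 2 applies. ∎

*Remark 2.* Take $x'=x^*$ and $\zeta=\ell_k(x^*)-f(x^*)$. If $f$ has exponent $\gamma$ at $x^*$ and $x_k$ is near $x^*$, a point $x_{k+1}\in S_k$ nearest to $x^*$ satisfies

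$$\|x_{k+1}-x^*\|\le L'C\|x_k-x^*\|^{1+\gamma}.\tag{4}$$

This is the known existence result. As in the proof of [5, Theorem 1], inequality (3) is used only at $z=x^*$. Neither $(\mathcal H3)$ nor any other consequence of subanalyticity is needed.

### 3.2 Convergence Results

**Theorem 1.** *Assume $(\mathcal H1)$–$(\mathcal H3)$. For every $x_0$ close enough to $x^*$ and every choice of the $A_k$, the shortest-step method is well defined and converges to some $\bar x\in S$. If $f$ has exponent $\gamma$ at $\bar x$, there is $C'$ such that*

$$\|x_{k+1}-\bar x\|\le C'\|x_k-\bar x\|^{1+\gamma}\quad\text{for all large }k.$$

*Proof.* Choose $L'>L$ with $\kappa=2L'K_1<1$, and put $d_k=\|x_{k+1}-x_k\|$. The map $f-\ell_k$ vanishes at $x_k$ and is $2K_1$-Lipschitz on $\Omega$.

Lemma 3 with $x'=x^*$ gives $d_0\le(1+\kappa)\|x_0-x^*\|$. By (2), the vector $(f-\ell_k)(x_{k+1})$ belongs to $(\ell_{k+1}+F)(x_{k+1})$. The same lemma then gives

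$$d_{k+1}\le L'\|(f-\ell_k)(x_{k+1})\|\le\kappa d_k.\tag{5}$$

For $x_0$ close to $x^*$, induction shows that the hypotheses of Lemma 3 hold at every step. The sequence converges to a point $\bar x$, and $\bar x\in S$ because $F$ has closed graph. With $e_k=\|x_k-\bar x\|$, summing (5) gives

$$d_k\ge(1-\kappa)e_k.\tag{6}$$

Lemma 1 at $z=\bar x$ bounds $f-\ell_k$ on $[\bar x,x_k]$. Together with the first inequality in (5), it gives $M>0$ such that, for large $k$,

$$d_{k+1}\le\kappa\operatorname{dist}(x_{k+1},[\bar x,x_k])+Me_k^{1+\gamma}.\tag{7}$$

When $e_k>0$, put $t_k=d_k/e_k$. We claim that

$$\operatorname{dist}(x_{k+1},[\bar x,x_k])\le t_ke_{k+1}.\tag{8}$$

If $e_{k+1}\ge e_k$, use the endpoint $x_k$. Otherwise let $\lambda=e_{k+1}^2/e_k^2\in[0,1)$. Expanding the square gives $\|x_{k+1}-\bar x-\lambda(x_k-\bar x)\|^2=\lambda d_k^2$, which proves (8).

Set $\nu=(1-\kappa)^2/2$ and $\kappa'=\kappa+\nu<1$. Take $k$ so large that (7) holds and $Me_j^\gamma\le\nu(1-\kappa')$ at all indices $j\ge k$. Suppose that $e_{k+1}>(M/\nu)e_k^{1+\gamma}$. The distance in (7) is at most $e_{k+1}$, so $t_{k+1}\le\kappa'$.

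Now let $j>k$ satisfy $e_j>0$ and $t_j\le\kappa'$. Then $e_{j+1}\ge(1-\kappa')e_j>0$, and (7) and (8) give

$$t_{j+1}\le\kappa t_j+\nu\le\kappa'.$$

By induction, $\limsup t_j\le\nu/(1-\kappa)<1-\kappa$. This contradicts (6), so the theorem holds with $C'=M/\nu$. ∎

## 4 The Study of Arbitrary Selection Rules

Theorem 1 is weaker than (4) in two respects: it uses the exponent at $\bar x$ instead of the exponent at $x^*$, and it needs $(\mathcal H3)$. We now show that no other way of selecting the iterates removes either restriction.

### 4.1 Description of the Rules and Main Results

**Definition 1.** A *rule* consists of a random seed $\omega_0$ and of Borel maps $R_k$. Its *run* from $x_0$ is given by

$$x_{k+1}=R_k\big(\omega_0,(x_i,f(x_i),A_i)_{i\le k}\big),\qquad A_i\in\partial^\circ f(x_i).$$

A rule may depend on $F$ and on the law of $f$. Its memory, precision and computing time are unlimited. The results below hold however the matrices $A_i$ are chosen.

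When $f$ is random, we draw $x_0$ from a positive density on $\mathbb R^3$, with $f$, $x_0$ and $\omega_0$ independent. By Fubini's theorem, "almost surely" then means: for almost every $f$, for Lebesgue almost every $x_0$, and for almost every seed. This includes almost all starting points in any neighborhood of $x^*$.

**Theorem 2.** *Let $\eta>0$. There are a map $F:\mathbb R^3\rightrightarrows\mathbb R^3$ whose graph is a linear subspace and a random $C^1$ subanalytic map $f$ with the following properties.*

(a) *Every realization has a solution $x^*$ at which $f$ has exponent $1$ and $(\mathcal H1)$, $(\mathcal H2)$ hold with $2LK_1<\eta$.*

(b) *For every rule, almost surely, if the run is a Newton sequence then*

$$\operatorname{dist}(x_k,S)>\exp\big(-(1+\eta)^k\big)\quad\text{for infinitely many }k.\tag{9}$$

**Theorem 3.** *Let $\eta>0$ and let $N\ge1$ be an integer. There are a map $F:\mathbb R^3\rightrightarrows\mathbb R^3$ whose graph is a linear subspace, a random piecewise analytic map $f$, and a closed set $T$ depending on $f$, with the following properties.*

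(a) *Every realization has exponent $1$ at every point. It has a solution $x^*$ at which $(\mathcal H1)$, $(\mathcal H2)$ hold with $2LK_1<1+\eta$, and $T$ has Lebesgue density zero at $x^*$.*

(b) *For every rule, almost surely, if $x_0\notin T$ and the run is a Newton sequence, then (9) holds. If moreover the run converges to a point $\bar x$, then it never reaches $\bar x$, and*

$$\limsup_{k\to\infty}\frac{\|x_{k+j}-\bar x\|}{\|x_k-\bar x\|}\ge1\qquad(j=1,\dots,N).\tag{10}$$

In both theorems, Remark 2 provides a Q-quadratically convergent Newton sequence from every point near $x^*$. We first describe the construction common to both proofs and establish two propositions about it.

### 4.2 A Pinched Tube

Fix an integer $N\ge1$ with $(2N+1)^{1/N}<1+\eta$; in Theorem 3 we may increase $N$ to achieve this. Put $m=2^{N+1}$ and let $0<\varepsilon\le1/100$. Let $V$ be an even $C^\infty$ function such that

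$$V(0)=0,\qquad 0<V'(t)\le mt^{m-1}\quad(t>0).\tag{11}$$

For Theorems 2 and 3 we take $V(t)=t^m$. This choice serves only to make $V$ analytic; the estimates use nothing but (11).

Write $x=(p,y)$ with $p=(u,v)$. With $\varphi$ and $D$ as in Section 2.3, define

$$h(p)=\|p\|^2-\tfrac14,\qquad \sigma(p)=\varepsilon V(\varphi(p)),\qquad U=\{p\in D:|h(p)|\le\sigma(p)^2\}.$$

Let $E$ be the event that $|\varphi-u|\le\varepsilon$ and $\|\nabla\varphi-(1,0)\|\le\varepsilon$ on $D$. It has positive probability. Indeed, the $C^1(D)$ norms of the monomials are summable, so by Markov's inequality a far enough tail of the series is small with probability at least $1/2$. The finitely many other coefficients are independent of this tail and have full support. Our random problems are obtained by conditioning on $E$, which preserves almost sure statements.

On $E$ we have $|\varphi|\le0.76$ on $D$, and $m(0.76)^{m-1}<1.8$. Therefore

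$$0\le\sigma\le\varepsilon|\varphi|^m\le\varepsilon,\qquad\|\nabla\sigma\|\le2\varepsilon,\qquad\|\nabla\varphi\|\le2\quad\text{on }D.\tag{12}$$

Thus $U$ is a compact subset of the interior of $D$ that contains the circle $\{h=0\}$. By the intermediate value theorem, $\varphi$ has a zero $p^*$ on this circle with $\|p^*-(0,\frac12)\|\le2\varepsilon$.

Both examples have the form

$$F(x)=\mathbb R\times\{v\}\times\{ay\},\qquad f(x)=\big(0,\ h(p)-v,\ \psi(x)-ay\big),\tag{13}$$

with a constant $a$ and a function $\psi$ specified below. Inclusion (1) then means that $h=\psi=0$, and (2) means that the linearizations of $h$ and $\psi$ at $x_k$ vanish at $x_{k+1}$.

For a Newton sequence put $s_k=\|p_{k+1}-p_k\|$. Since $h$ is quadratic,

$$h(p_{k+1})=s_k^2,\qquad |h(p_k)|\le2\|p_k\|s_k.\tag{14}$$

Almost surely $h(p_0)\ne0$, and we assume this from now on. Then $s_k>0$ and $h(p_{k+1})>0$ for all $k$, so no iterate is a solution. If the sequence converges, its limit is a solution. In that case $\|p_k\|\to\frac12$, and (14) gives

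$$(s_{k-1}/2)^2\le s_k/2\quad\text{for large }k.\tag{15}$$

In both examples, $\psi$ equals a fixed polynomial when $p\notin U$, and a fixed locally Lipschitz function of $(x,\varphi(p))$ when $p\in D$. Replacing $\varphi$ by its affine Taylor polynomial at $p$ therefore does not change $f$ to first order at $x$. It follows that there are everywhere defined Borel maps $\mathcal A_0,\mathcal A_1$, independent of $\varphi$, such that wherever $f$ is differentiable,

$$(f(x),\nabla f(x))=\begin{cases}\mathcal A_0(x),&p\notin U,\\ \mathcal A_1(x,\hat\varphi(p)),&p\in U.\end{cases}\tag{16}$$

The *model run* of a rule is obtained by feeding it the right-hand side of (16) at each step. It is defined whether or not $E$ occurs. Let $I=\{k:p_k\in U\}$ be the set of its visits to the tube.

**Proposition 3.** *For every rule, the model run almost surely has the following properties.*

(a) *Whenever $p_k\in D$, we have $|h(p_k)|\ne\sigma(p_k)^2$.*

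(b) *If $p_k$ converges to a zero of $\varphi$ in $D$, then $I$ is infinite.*

(c) *For all large $k$ with $p_k\in D$,*
$$|\varphi(p_k)|\ge4^{-k}\prod_{i\in I,\ i<k}\frac{\|p_k-p_i\|^2}{7}.$$

*Proof.* We work with the unconditioned Gaussian law and take $\omega=(\omega_0,x_0)$. Let $\pi$ be the projection onto $D$. The points $\pi p_0,\dots,\pi p_k$ are adaptive, and $V$ takes each value at most twice. Hence Lemma 2(b) gives (a).

The fact that a point lies outside $U$ also carries information about $\varphi$. We handle this by fixing the pattern of visits in advance. For a finite set $J\subset\mathbb N$, let $(x_k^J)$ be obtained by feeding the rule $\mathcal A_1(x_i^J,\hat\varphi(\pi p_i^J))$ at times $i\in J$, and $\mathcal A_0(x_i^J)$ at all other times. This sequence observes $\varphi$ only at the times in $J$. Moreover, $x_k=x_k^J$ whenever $I$ and $J$ agree before time $k$.

Let $q^J$ be the limit of $p_k^J$ if it exists and lies in $D$, and let $q^J=0$ otherwise. The points $(\pi p_i^J)_{i\in J}$, followed by $q^J$, are adaptive. By Lemma 2(b), $\varphi(q^J)\ne0$ almost surely. There are countably many finite sets $J$, so (b) follows.

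For each of the $2^k$ sets $J\subset\{0,\dots,k-1\}$, apply Lemma 2(a) with $q=\pi p_k^J$ and $t=4^{-k}$. The probability that (c) fails at time $k$ is at most $2^{-k}$. The Borel–Cantelli lemma gives (c). ∎

**Proposition 4.** *Suppose that $E$ occurs and that the model run is a Newton sequence with the properties in Proposition 3. Suppose that it converges to $(\bar p,\bar y)$ with $\varphi(\bar p)=0$, and put $r_k=\|p_k-\bar p\|>0$. Then $I$ is infinite, and for large $k\in I$,*

$$s_i\le8r_k^2\qquad(k-N-1\le i\le k-1).\tag{17}$$

*Furthermore,*

$$\log(1/r_k)=O\big((2N+1)^{k/N}\big).\tag{18}$$

*Proof.* The set $I$ is infinite by Proposition 3(b). For large $k$ we have $p_k\in D$ and $|\varphi(p_k)|\le2r_k\le1$. If $k\in I$, then (14) and (12) give

$$s_{k-1}\le\sigma(p_k)\le(2r_k)^m.$$

Applying (15) backwards, we get $s_{k-1-j}/2\le(2r_k)^{m2^{-j}}\le4r_k^2$ for $0\le j\le N$. This is (17).

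Next put

$$P_k=\prod_{i\in I,\ i<k}\frac{r_i^2}{28}.$$

Since $r_i\le3/2$ for $i\in I$, each factor is at most $\min\{1,r_i/2\}$. If $r_k\ge r_i/2$ for some index $i$ in this product, then $r_k\ge P_k$. Otherwise $\|p_k-p_i\|\ge r_i/2$ for all these indices, and Proposition 3(c) gives $2r_k\ge4^{-k}P_k$. With $\Lambda_k=-\log P_k\ge0$, both cases give

$$\log(1/r_k)\le\Lambda_k+O(k).\tag{19}$$

Let $k$ be large and let $i\in I$ satisfy $k\le i<k+N$. By (17) at time $i$, we have $r_k\le r_i+8Nr_i^2\le2r_i$. By (19), each such $i$ contributes at most $2\Lambda_k+O(k)$ to $\Lambda_{k+N}-\Lambda_k$. Hence

$$\Lambda_{k+N}\le(2N+1)\Lambda_k+O(k).$$

It follows that $\Lambda_k=O((2N+1)^{k/N})$, and (19) yields (18). ∎

### 4.3 Loss of the Order under the Smallness Condition

*Proof of Theorem 2.* Choose a rational $\beta\in(0,\eta)$. Let $\chi=(\sigma^4-h^2)^2$ on $U$ and $\chi=0$ elsewhere. In (13) take $a=1$ and

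$$\psi=Y+\chi(p)\,Y_+^{1+\beta},\qquad\text{where } Y=y+h(p)-v.$$

Then $f$ is $C^1$ and subanalytic. Since $\psi$ vanishes exactly when $Y$ does, $S=\{h=0,\ y=v\}$. Put $x^*=(p^*,v^*)$, where $p^*=(u^*,v^*)$.

Both $\chi$ and $Y$ vanish at $x^*$, so the gradient of $\chi Y_+^{1+\beta}$ is $O(\|x-x^*\|)$. Thus $\|\nabla f(x)-\nabla f(x^*)\|=O(\|x-x^*\|)$, and $f$ has exponent $1$ at $x^*$.

Since $\|\nabla h(p^*)-(0,1)\|\le4\varepsilon$, we can take $K_1=9\varepsilon$ on a small ball $\Omega$. The map $Q_A$ has the form $x\mapsto\mathbb R\times\{Bx+c\}$, where $B$ is within $9\varepsilon$ of

$$\begin{pmatrix}0&1&0\\0&0&1\end{pmatrix}.$$

Its smallest singular value is at least $1-9\varepsilon$, so $(\mathcal H2)$ holds with $L=(1-9\varepsilon)^{-1}$. For small $\varepsilon$ this proves (a).

As $f$ is $C^1$, the run of a rule is its model run. Assume that it is a Newton sequence with the properties in Proposition 3, and put

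$$\rho=\max\{1+\beta,(2N+1)^{1/N}\}<1+\eta.$$

We claim that if the run converges to $\bar x=(\bar p,\bar y)$, then

$$\log(1/\|x_k-\bar x\|)=O(\rho^k).\tag{20}$$

If $\varphi(\bar p)=0$, this follows from (18). Otherwise $\chi(\bar p)>0$. Write $Y_k=Y(x_k)$. The value $Y_{k+1}$ exceeds the linearization of $Y$ at $x_k$ by $s_k^2$, so the Newton equation for $\psi$ reads

$$Y_{k+1}=s_k^2+\frac{\beta\chi(p_k)-\nabla\chi(p_k)\cdot(p_{k+1}-p_k)}{1+(1+\beta)\chi(p_k)(Y_k)_+^{\beta}}\,(Y_k)_+^{1+\beta}.$$

The fraction tends to $\beta\chi(\bar p)>0$, and $s_k>0$. Hence, for large $k$, we have $Y_k>0$ and $Y_{k+1}\ge c'Y_k^{1+\beta}$ with a constant $c'>0$. This gives $\log(1/Y_k)=O((1+\beta)^k)$. Since $Y_k=O(\|x_k-\bar x\|)$, the claim follows.

Finally, suppose that (9) fails. By (14), $s_k^2\le2\operatorname{dist}(x_{k+1},S)$ for large $k$. So $p_k$ converges to a point of the circle, with error $O(\exp(-(1+\eta)^k/2))$. The set $S$ is the graph of a Lipschitz function over the circle, so $x_k$ converges with the same error bound. This contradicts (20). ∎

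### 4.4 Loss of Linear Convergence beyond the Smallness Condition

Choose $\theta$ with $1<\theta<\min\{2,1+\eta\}$, and then $\varepsilon$ so small that

$$16\varepsilon<1-\frac1\theta,\qquad\frac{\theta+18\varepsilon}{1-9\varepsilon}<1+\eta.\tag{21}$$

Let $\tau=\varepsilon(\sigma^2-|h|)$ on $U$ and $\tau=0$ elsewhere. In (13) take $a=1+\theta/2$ and

$$\psi=\begin{cases}y-2\tau,& y\le(1-1/\theta)\tau,\\ (1+\theta)(y-\tau),&|y-\tau|\le\tau/\theta,\\ y,&y\ge(1+1/\theta)\tau.\end{cases}\tag{22}$$

This function is continuous and strictly increasing in $y$, and $S=\{h=0,\ y=\tau\}$. Put $x^*=(p^*,0)$ and $T=U\times\mathbb R$. We abbreviate $\sigma(p_k)$ and $\tau(p_k)$ to $\sigma_k$ and $\tau_k$.

To prove Theorem 3, we first show that Newton sequences jump over the middle piece of (22).

**Lemma 4.** *Let $x_0,\dots,x_l$ satisfy (2), with $x_0\notin T$. Suppose that $|h(p_k)|\ne\sigma_k^2$ for every $k\le l$ with $p_k\in D$. Then, for each $k\le l$, we have $|y_k-\tau_k|\ge\tau_k/\theta$, and one of the following holds:*

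(i) *$\psi=y$ near $x_k$;*

(ii) *$p_k\in U$ and $\psi=y-2\varepsilon(\sigma^2-h)$ near $x_k$.*

*Proof.* If $p_k\notin U$, then $\tau$ vanishes near $p_k$, and the assertions hold with (i). This covers $k=0$. Assume them at time $k<l$, and suppose that $p_{k+1}\in U$. Then $0<h(p_{k+1})<\sigma_{k+1}^2$, so $\tau_{k+1}>0$. By (14), $s_k\le\sigma_{k+1}$.

In case (i) at time $k$, the Newton step gives $y_{k+1}=0<(1-1/\theta)\tau_{k+1}$. The assertions hold at time $k+1$ with (ii).

In case (ii) at time $k$, we use the fact that the linearization of $h$ vanishes at $p_{k+1}$. The Newton step gives

$$y_{k+1}=2\varepsilon\sigma_k\big(\sigma_k+2\nabla\sigma(p_k)\cdot(p_{k+1}-p_k)\big).\tag{23}$$

By (12), $\sigma_k\ge(1-2\varepsilon)\sigma_{k+1}$, and the expression in parentheses is at least $(1-6\varepsilon)\sigma_{k+1}$. With (21) we obtain

$$y_{k+1}\ge(2-16\varepsilon)\,\varepsilon\sigma_{k+1}^2>(1+1/\theta)\tau_{k+1}.$$

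The assertions hold at time $k+1$ with (i). ∎

*Proof of Theorem 3.* Near each point, $f$ is obtained from analytic functions by finitely many sums, maxima and minima. It is locally Lipschitz and subanalytic, and it has exponent $1$ everywhere by Remark 1.

The function $\tau$ is $2\varepsilon$-Lipschitz. Hence $\|\nabla_p\psi\|\le6\varepsilon$ and $1\le\partial_y\psi\le1+\theta$ wherever these derivatives exist. Let $\Omega$ have radius $\varepsilon$, so that $\|\nabla h-(0,1)\|\le6\varepsilon$ on $\Omega$. Every Clarke Jacobian of $f$ on $\Omega$ is then within $9\varepsilon$ of $\operatorname{diag}(0,0,t)$ for some $|t|\le\theta/2$.

Since $a+t\ge1$, the singular value argument of Section 4.3 gives $(\mathcal H1)$ and $(\mathcal H2)$ with

$$K_1=\theta/2+9\varepsilon,\qquad L=(1-9\varepsilon)^{-1}.$$

By (21), $2LK_1<1+\eta$. By (12), the points of $T\cap B_r(x^*)$ satisfy $|h|=O(r^4)$, so this set has volume $O(r^6)$. This proves (a).

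Assume now that the model run has the properties in Proposition 3, that $x_0\notin T$, and that the actual run is a Newton sequence. If the two runs agree up to time $l$, then Proposition 3(a) and Lemma 4 show that $f$ is $C^1$ near $x_0,\dots,x_l$. The rule receives the same data in both runs, so they also agree at time $l+1$. Thus the runs coincide, and Lemma 4 applies at all times.

Suppose that the run converges to $\bar x=(\bar p,\bar y)$. Then $h(\bar p)=0$ and $\bar y=\tau(\bar p)$. Passing to the limit in $|y_k-\tau_k|\ge\tau_k/\theta$ gives $\tau(\bar p)=0$. Hence $\varphi(\bar p)=0$ and $\bar y=0$, so Proposition 4 applies.

In particular, every convergent run satisfies (20) with $\rho=(2N+1)^{1/N}$. Since $S$ is again a Lipschitz graph over the circle, the last paragraph of the proof of Theorem 2 gives (9).

It remains to prove (10). Each $y_{i+1}$ is either zero or given by (23). Hence $|y_{i+1}|=O(r_i^2)$, by (12). For large $k\in I$, (17) gives $r_i=r_k+O(r_k^2)$ for $k-N-1\le i\le k$. Consequently

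$$\|x_i-\bar x\|=r_k\big(1+O(r_k)\big)\qquad(k-N\le i\le k).$$

As $I$ is infinite and $r_k\to0$, this proves (10). ∎

*Remark 3.* The proof shows that these runs almost surely visit only points where $f$ is analytic. The failure is therefore not caused by a bad choice in the Clarke Jacobian. The methods for $0\in f+g+F$ in [5, Section 4] all reduce to (2) when $g=0$, so the same examples limit them as well.

### 4.5 A Variant in the Piecewise Smooth Case

If we keep inequality (3) and drop subanalyticity, no rate can be guaranteed.

**Theorem 4.** *Let $\eta>0$ and let $(\alpha_k)$ be a positive sequence decreasing to zero. There are a map $F$ with linear graph, a random piecewise $C^\infty$ map $f$ on $\mathbb R^3$, and a closed set $T$ that satisfy Theorem 3(a), except for subanalyticity, and have the following property. For every rule, almost surely, if $x_0\notin T$ and the run is a Newton sequence converging to $\bar x$, then*

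$$\|x_k-\bar x\|>\alpha_k\quad\text{for infinitely many }k.$$

*Proof.* We choose $V$ satisfying (11) and $V(2\alpha_k)\le\exp(-3^k)$ for all $k$. For $j\in\mathbb Z$, let $b_j$ be a smooth function that is positive on $(2^{j-1},2^{j+1})$ and zero elsewhere. Take $V'=\sum_jc_jb_j$ on $(0,\infty)$, with $c_j>0$. Each $b_j$ affects $V(2\alpha_k)$ for only finitely many $k$. Sufficiently small coefficients therefore give all the required bounds and make the even extension of $V$ smooth at zero.

Use this $V$ in Section 4.4. As shown there, a convergent run almost surely has $\varphi(\bar p)=0$ and $I$ infinite. By (15), there is $C$ such that $s_{k-1}\ge\exp(-C2^k)$ for large $k$. For large $k\in I$ we thus have

$$\exp(-3^k)<\exp(-C2^k)\le s_{k-1}\le\sigma_k\le V(2r_k).$$

Since $V$ is increasing on $[0,\infty)$, this forces $r_k>\alpha_k$. ∎

By Remark 2, these problems also admit a quadratically convergent Newton sequence from every point near $x^*$.

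## 5 Conclusion

The condition $2LK_1<1$ of Cabuzel and Piétrus is not needed for a superlinearly convergent Newton sequence to exist. Its constant is nevertheless optimal if a Q-superlinearly convergent sequence has to be selected from first-order information. Even under this condition, no rule can guarantee the order that the existence theorem provides at $x^*$.

The lower bounds do not apply to damped steps or to methods that evaluate $f$ at additional points. Our results leave open the case $2LK_1=1$. They also leave open the semialgebraic case, since a polynomial $\varphi$ could be recovered from finitely many exact evaluations.
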